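# Error Bounds and Convergence for Softmax Categorical Critics with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the critic of C51, which trains softmax return distributions by cross-entropy gradient steps, when its logits are linear in arbitrary fixed features and its data are on-policy. We prove an approximation bound that is optimal up to a universal constant, and we show that no bound in terms of the best achievable cross-entropy is possible. We prove almost sure convergence to a unique limit when the approximation error is below an explicit threshold, and we extend the error bound to a two-timescale, entropy-regularized actor-critic method.

## 1 Introduction

Many reinforcement learning agents predict a softmax distribution over returns and train it by cross-entropy against a bootstrapped target [2, 3]. For ordinary temporal-difference (TD) learning with linear features, Tsitsiklis and Van Roy [17] proved that on-policy updates converge, and that the error of the limit is controlled by the best error the features allow. Bellemare, Le Roux, Castro and Moitra [4] obtained a distributional counterpart by removing both the softmax and the cross-entropy. They left the original method open, remarking that convergence guarantees might be possible but that its approximation error seemed difficult to bound.

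Related results concern other updates or need stronger assumptions. Rowland et al. [13] prove convergence of a tabular mixture update and pose the question for the cross-entropy update. Kastner et al. [9] prove convergence of a preconditioned tabular version, and Thakoor et al. [16] treat tabular cross-entropy TD for visitation distributions. Peng et al. [12] give finite-sample bounds when the probabilities, rather than the logits, are linear in the features. Fitted likelihood methods [19] allow general models but assume Bellman completeness. For the squared loss, suitable weighting removes that assumption [18]. We know of no error bound for the unmodified softmax update with general features.

Our setting follows the analysis of regularized actor-critic methods by Suttle, Yang, Zhang and Liu [15]. There, an arbitrary regularizer enters the critic's temporal difference without affecting its on-policy stability, and the actor is studied on a slower timescale. For the softmax update, the troublesome part of the critic's drift is bounded by the temporal difference of a relative entropy, which cancels on-policy. The other ingredients are classical: the three-point identity for matching losses [1], data processing as used in approximate filtering [7], and telescoping along a trajectory [14].

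Sections 2 and 3 give the setting and the algorithm. Section 4 answers the question of [4] with an error bound, matching lower bounds and a convergence theorem. Section 5 adds an entropy-regularized actor.

## 2 Regularized MDPs and Categorical Return Distributions

### 2.1 Regularized Markov Decision Processes

Consider an MDP with finite state and action sets $\mathcal S,\mathcal A$, bounded random rewards $r_t$, and discount $\gamma\in[0,1)$. Write $\mathcal X=\mathcal S\times\mathcal A$ and $x_t=(s_t,a_t)$. A policy $\pi$ induces a transition matrix $P$ on $\mathcal X$. For a stationary distribution $\nu$ of $P$, we write $\nu(w)=\sum_x\nu(x)w(x)$ and $\|w\|_\nu=\nu(w^2)^{1/2}$.

Given a real-valued regularizer $\Omega$ on action distributions, the regularized values [8] satisfy
$$q_\pi(x)=E\big[r_t-\gamma\Omega(\pi(\cdot|s_{t+1}))+\gamma q_\pi(x_{t+1})\mid x_t=x\big],$$
$$v_\pi(s)=\langle\pi(\cdot|s),q_\pi(s,\cdot)\rangle-\Omega(\pi(\cdot|s)).$$
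The unregularized case is $\Omega=0$.

### 2.2 Categorical Return Distributions

Fix atoms $z_1<\dots<z_K$ with $K\ge2$, range $R=z_K-z_1$ and smallest spacing $\Delta z$. For $f\in\mathbb R^K$ let $\operatorname{osc}f=\max_if_i-\min_if_i$. For a zero-sum vector $y$, let $\|y\|_W$ be the supremum of $\langle y,f\rangle$ over functions $f$ that are 1-Lipschitz on the atoms. Then $\|p-p'\|_W$ is the Wasserstein-1 distance, and
$$\langle y,f\rangle\le\tfrac12\|y\|_1\operatorname{osc}f,\qquad \tfrac{\Delta z}{2}\|y\|_1\le\|y\|_W\le\tfrac R2\|y\|_1. \tag{1}$$

Let $\Pi(c)$ be the distribution obtained by clipping $c$ to $[z_1,z_K]$ and splitting it linearly between the neighboring atoms. The C51 target for a transition is formed with the matrix $M_t$ whose $j$th column is
$$\Pi\big(r_t-\gamma\Omega(\pi(\cdot|s_{t+1}))+\gamma z_j\big). \tag{2}$$
For policy evaluation we need only the following.

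**Assumption 2.1.** Each $M_t$ is column-stochastic and satisfies $\|M_ty\|_W\le\gamma\|y\|_W$ for zero-sum $y$. For a fixed policy, the law of $(x_{t+1},M_t)$ given the past depends only on $x_t$.

The matrix (2) qualifies for every $\Omega$. Indeed, $M_t^\top f$ evaluates the linear interpolant of $f$ at the points in (2), so it is $\gamma$-Lipschitz whenever $f$ is 1-Lipschitz. Terminal transitions, $M_t=\Pi(r_t)\mathbf 1^\top$, also qualify. So does label smoothing, $(1-\lambda)M_t+\lambda u\mathbf 1^\top$, where $u$ is the uniform distribution.

For $\eta:\mathcal X\to\mathbb R^K$ define
$$G\eta(x)=E[M_t\,\eta(x_{t+1})\mid x_t=x].$$
On distribution-valued $\eta$, this is a $\gamma$-contraction in the maximal Wasserstein distance. Let $\eta^*$ be its fixed point. If no clipping occurs in (2), taking means gives $\langle z,\eta^*(x)\rangle=q_\pi(x)$.

## 3 Actor-Critic Algorithm with a Categorical Critic

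Let $\Phi(x)\in\mathbb R^{K\times d}$ be features and $f_0(x)\in\mathbb R^K$ a fixed offset, possibly zero. The critic is
$$\eta_\omega(x)=\operatorname{softmax}(f_0(x)+\Phi(x)\omega),\qquad q_\omega(x)=\langle z,\eta_\omega(x)\rangle .$$
This includes the usual architecture with one weight vector per atom. A cross-entropy gradient step, with the target held fixed, is
$$\omega_{t+1}=\operatorname{proj}_U(\omega_t+\alpha_tg_t),\qquad g_t=\Phi(x_t)^\top\big(M_t\eta_{\omega_t}(x_{t+1})-\eta_{\omega_t}(x_t)\big). \tag{3}$$
Here $U$ is closed and convex and contains $\omega_0$. The choice $U=\mathbb R^d$ gives the unmodified update. Put
$$B=\max_x\max_{|v|=1}\operatorname{osc}(\Phi(x)v),$$
where $|\cdot|$ is the Euclidean norm. By (1), $|g_t|\le B$.

In Section 4 the policy is fixed. In Section 5 we take $\Omega(p)=\tau\sum_ap_a\log p_a$ with $\tau>0$, and we add the entropy-regularized natural policy gradient actor
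$$\theta_{t+1}=(1-\beta_t)\theta_t+\beta_tq_{\omega_t},\qquad \pi_t(\cdot|s)=\operatorname{softmax}(\theta_t(s,\cdot)/\tau). \tag{4}$$
Both $a_{t+1}$ and $M_t$ are then generated with $\pi_t$. The following assumptions are used only where stated.

**Assumption 3.1.** The policies considered induce irreducible chains on $\mathcal X$.

**Assumption 3.2.** The stepsizes $\alpha_t$ are positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

## 4 Policy Evaluation for General Regularizers

Fix a policy and suppose Assumption 2.1 holds. The mean direction of (3) is
$$h(\omega)=\sum_x\nu(x)\Phi(x)^\top\big(G\eta_\omega(x)-\eta_\omega(x)\big).$$
The equation $h(\omega)=0$ is the projected Bellman equation for this critic. It says that $\eta_\omega$ is the best cross-entropy fit to $G\eta_\omega$ within the model. We measure the Bellman residual and the prediction error by
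$$D_\omega(x)=\mathrm{KL}\big(G\eta_\omega(x)\,\|\,\eta_\omega(x)\big),\qquad w_\omega(x)=\|\eta_\omega(x)-\eta^*(x)\|_W .$$
Note that $w_\omega(x)$ also bounds the error of the predicted mean.

We measure the quality of the features by how well they fit log-probabilities. Since $\eta^*$ may have zero entries, we allow a smoothed reference. For $\kappa\in[0,1)$, let $\eta^\kappa$ be the fixed point of $\eta\mapsto(1-\kappa)G\eta+\kappa u$. Then $\eta^0=\eta^*$, and
$$\eta^\kappa\ge\kappa/K,\qquad G\eta^\kappa\le\eta^\kappa/(1-\kappa).$$
A *comparator* is a pair $(\omega^\circ,\kappa)$ with $\omega^\circ\in U$ and $\eta^\kappa>0$. Its error at $x$ is defined by
$$\varepsilon(x)^2=\operatorname{osc}\big(\log\eta^\kappa(x)-\log\eta_{\omega^\circ}(x)\big)^2+4\log\frac1{1-\kappa}. \tag{5}$$
Let $\bar\varepsilon$ be the infimum of $\|\varepsilon\|_\nu$ over comparators. The parameter $\kappa$ belongs to the analysis and is not used by the algorithm.

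**Lemma 4.1.** *Fix a comparator and let $V_\omega(x)=\mathrm{KL}(\eta_\omega(x)\|\eta^\kappa(x))$. For all $\omega$ and $x$,*
$$\big\langle G\eta_\omega(x)-\eta_\omega(x),\ \Phi(x)(\omega-\omega^\circ)\big\rangle\le-\tfrac12D_\omega(x)+\tfrac14\varepsilon(x)^2+PV_\omega(x)-V_\omega(x), \tag{6}$$
$$w_\omega(x)\le R\sqrt{D_\omega(x)/2}+\gamma Pw_\omega(x). \tag{7}$$

The last two terms of (6) are the temporal difference announced in the introduction. Since $\nu P=\nu$, they cancel on average. Since $P$ is also nonexpansive in $\|\cdot\|_\nu$, we obtain
$$\langle h(\omega),\omega-\omega^\circ\rangle\le-\tfrac12\nu(D_\omega)+\tfrac14\|\varepsilon\|_\nu^2,\qquad \|w_\omega\|_\nu\le\frac{R}{1-\gamma}\sqrt{\nu(D_\omega)/2}. \tag{8}$$

Our main result holds for arbitrary features.

**Theorem 4.2.** *(a) Every solution of $h(\omega)=0$ satisfies*
$$\nu(D_\omega)\le\frac{\bar\varepsilon^2}2,\qquad \|w_\omega\|_\nu\le\frac{R\,\bar\varepsilon}{2(1-\gamma)} .$$

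*(b) Run (3) along one trajectory with constant stepsize $\alpha$. For any comparator, put $\Lambda=\max_{x,i}\log(1/\eta^\kappa_i(x))$ and*
$$\mathcal E_T=\frac1{2T}\sum_{t<T}E\,\varepsilon(x_t)^2+\frac{|\omega_0-\omega^\circ|^2}{\alpha T}+6\Lambda\alpha B^2+\frac{2\Lambda}T .$$
*Then*
$$\frac1T\sum_{t<T}E\,D_{\omega_t}(x_t)\le\mathcal E_T,\qquad \frac1T\sum_{t<T}E\,w_{\omega_t}(x_t)\le\frac R{1-\gamma}\Big(\sqrt{\mathcal E_T/2}+\frac{\alpha B^2}4+\frac1T\Big).$$

Part (b) assumes no irreducibility, mixing, Bellman completeness or conditioning of the features. With $\alpha\propto T^{-1/2}$, all terms of $\mathcal E_T$ except the approximation error are $O(T^{-1/2})$. Part (a) also applies to any on-policy equilibrium of a neural critic with a linear last layer, taking $\Phi$ to be the features of that layer.

One might hope to replace (5) by the excess cross-entropy, which is the loss being minimized. One might also hope for the factor $(1-\gamma)^{-1/2}$ familiar from linear TD. Neither is possible.

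**Theorem 4.3.** *(a) There is an unregularized instance with two states, two atoms, one parameter and $q_\pi=0$ in which*
$$\inf_\omega\max_x\mathrm{KL}(\eta^*(x)\|\eta_\omega(x))=0 .$$
*Nevertheless, under Assumption 3.2 and from every $\omega_0$, the unprojected update (3) converges to the value estimates $1/4$ and $1/10$.*

*(b) For every $\gamma\in[1/2,1)$ and $0<\epsilon\le1-\gamma$, there is an instance with $\bar\varepsilon\le\epsilon$ and a solution of $h(\omega)=0$ such that*
$$\|w_\omega\|_\nu\ge\frac{R\,\epsilon}{96(1-\gamma)} .$$

We turn to convergence of the iterates themselves.

**Assumption 4.1.** All entries of $\eta^*$ are positive. If $\Phi(x)v$ is a constant vector for every $x$, then $v=0$.

The first condition holds, for example, under label smoothing. The second loses no generality, because such directions $v$ do not change the predictions and are orthogonal to every $g_t$. Define
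$$L=\sup_{v\ne0}\frac{\max_x\operatorname{osc}(\Phi(x)v)^2}{\sum_x\nu(x)\operatorname{Var}_{\eta^*(x)}(\Phi(x)v)},\qquad \Gamma=\frac R{\Delta z\,(1-\gamma)},$$
$$\varepsilon_\infty=\min_\omega\max_x\operatorname{osc}\big(\log\eta^*(x)-\log\eta_\omega(x)\big).$$
Under Assumptions 3.1 and 4.1 we have $4\le L<\infty$. For evenly spaced atoms, $\Gamma=(K-1)/(1-\gamma)$.

**Theorem 4.4.** *Let Assumptions 3.1, 3.2 and 4.1 hold, let $U=\mathbb R^d$, and suppose*
$$\varepsilon_\infty\le\frac1{32L^2\Gamma^3}.$$
*Then $h$ has exactly one zero $\omega^\dagger$, and $\omega_t\to\omega^\dagger$ almost surely from every $\omega_0$.*

Theorem 4.2(a) bounds the error of this limit. In particular, if $\eta^*$ belongs to the model, the critic converges to it. The proofs for this section are in the appendix.

## 5 Policy Improvement with Entropy Regularization

We now run (3) and (4) together. The critic need not settle down, because the slower actor responds only to its time averages.

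**Assumption 5.1.** The set $U$ is compact, and $\theta_0$ lies in $\Theta=[z_1,z_K]^{\mathcal X}$. The matrices $M_t$ are given by (2), and the rewards satisfy
$$(1-\gamma)z_1\le r_t\le(1-\gamma)z_K-\gamma\tau\log|\mathcal A| .$$
The stepsizes are $\alpha_t=(t+1)^{-c_1}$ and $\beta_t=(t+1)^{-c_2}$, with $1/2<c_1<c_2\le1$.

Under this assumption $\theta_t$ stays in $\Theta$ and no clipping occurs. We add a subscript $\theta$ to $h$ and $\nu$ to indicate the policy. Let $\varepsilon_U$ be the supremum of $\bar\varepsilon$ over the policies indexed by $\Theta$.

Fix a positive initial distribution $\xi$ and put $J(\pi)=\sum_s\xi(s)v_\pi(s)$. Let $\pi^*$ be the optimal regularized policy [8], and let $d^*$ be its normalized discounted state occupancy. Define the mismatch coefficient
$$C_*=\limsup_{t\to\infty}\Big(\sum_{s,a}\frac{d^*(s)^2\,(\pi_t(a|s)-\pi^*(a|s))^2}{\nu_{\theta_t}(s,a)}\Big)^{1/2}.$$
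Under Assumption 3.1, compactness of $\Theta$ bounds $C_*$ by a deterministic constant.

**Theorem 5.1.** *Under Assumptions 3.1 and 5.1, almost surely*
$$\limsup_{t\to\infty}\ \tau\sum_sd^*(s)\,\mathrm{KL}\big(\pi^*(\cdot|s)\,\|\,\pi_t(\cdot|s)\big)\le\frac{C_*R\,\varepsilon_U}{2(1-\gamma)},$$
$$\limsup_{T\to\infty}\frac{\sum_{t<T}\beta_t\,(J(\pi^*)-J(\pi_t))}{\sum_{t<T}\beta_t}\le\frac{C_*R\,\varepsilon_U}{2(1-\gamma)^2}.$$
*In particular, $\pi_t\to\pi^*$ almost surely if $\varepsilon_U=0$.*

*Proof.* Fix an integer $N\ge1$. Divide time into consecutive windows $I_j=[t_j,t_{j+1})$, ending each as soon as $\sum_{I_j}\alpha_t\ge N$. Put $b_j=\sum_{I_j}\beta_t$. As $j\to\infty$, we have $\sum_{I_j}\alpha_t\to N$, $t_{j+1}/t_j\to1$ and $b_j\to0$, while $\sum_jb_j=\infty$. Within a window, $\beta_t/\alpha_t$ is therefore constant up to a factor $1+o(1)$, and $\theta_t$ changes by $O(b_j)$.

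We first bound the critic's average error in a window. The chain and the conditional mean of $g_t$ are Lipschitz in $(\omega,\theta)\in U\times\Theta$. By Lemma A.1, the series
$$\sum_t\alpha_t\big(g_t-h_{\theta_t}(\omega_t)\big),\qquad \sum_t\alpha_t\big\langle g_t-h_{\theta_t}(\omega_t),\,\omega_t\big\rangle$$
converge almost surely. We work on that event.

For the policy $\pi_{t_j}$, choose a comparator with $\|\varepsilon\|_\nu^2\le\varepsilon_U^2+1/j$. Projection onto $U$ is nonexpansive, so
$$\tfrac12|\omega_{t+1}-\omega^\circ|^2\le\tfrac12|\omega_t-\omega^\circ|^2+\alpha_t\langle g_t,\omega_t-\omega^\circ\rangle+\tfrac12\alpha_t^2B^2. \tag{9}$$
Sum this over $I_j$. The two convergent series and the boundedness of $\omega^\circ$ let us replace $g_t$ by $h_{\theta_t}(\omega_t)$ at total cost $o(1)$. Lipschitz continuity lets us then replace $\theta_t$ by $\theta_{t_j}$ at cost $o(1)$.

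By the first inequality in (8), the $\alpha$-weighted average over $I_j$ of $\nu(D_{\omega_t})$, computed for $\pi_{t_j}$, is at most
$$\varepsilon_U^2/2+\operatorname{diam}(U)^2/N+o(1).$$
Now apply the second inequality in (8), Jensen's inequality, and continuity of $q_\pi$ and $\nu_\theta$ in $\theta$. This gives
$$\frac1{b_j}\sum_{t\in I_j}\beta_t\|q_{\omega_t}-q_{\pi_t}\|_{\nu_{\theta_t}}\le e_N+o(1),\qquad e_N=\frac R{1-\gamma}\Big(\frac{\varepsilon_U^2}4+\frac{\operatorname{diam}(U)^2}{2N}\Big)^{1/2}. \tag{10}$$

For the actor we use the standard mirror descent potential [11],
$$H(\theta)=\tau\sum_sd^*(s)\,\mathrm{KL}\big(\pi^*(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big).$$
Its gradient in $\theta(s,\cdot)$ is $d^*(s)(\pi_\theta-\pi^*)(\cdot|s)$, and its Hessian is bounded. Subtracting the Bellman equations for $\pi^*$ and $\pi$ gives, with the argument $s$ suppressed,
$$(1-\gamma)(J(\pi^*)-J(\pi))=\sum_sd^*(s)\big[\langle\pi^*-\pi,q_\pi\rangle-\Omega(\pi^*)+\Omega(\pi)\big].$$
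Also, $\theta(s,\cdot)$ equals $\tau\log\pi_\theta(\cdot|s)$ up to a constant. Together these identities yield
$$\langle\nabla H(\theta),q_{\pi_\theta}-\theta\rangle=-H(\theta)-(1-\gamma)(J(\pi^*)-J(\pi_\theta)).$$
A Taylor expansion of (4) and the Cauchy–Schwarz inequality now give
$$H(\theta_{t+1})\le(1-\beta_t)H(\theta_t)-\beta_t(1-\gamma)(J(\pi^*)-J(\pi_t))+\beta_t(C_*+o(1))\|q_{\omega_t}-q_{\pi_t}\|_{\nu_{\theta_t}}+O(\beta_t^2).$$
Sum over $I_j$, use (10), and note that $H$ changes by $O(b_j)$ within the window:
$$H(\theta_{t_{j+1}})+(1-\gamma)\sum_{t\in I_j}\beta_t(J(\pi^*)-J(\pi_t))\le(1-b_j)H(\theta_{t_j})+b_j(C_*e_N+o(1)).$$
Both terms on the left are nonnegative, and $\sum b_j=\infty$. Dropping the second term gives $\limsup H(\theta_t)\le C_*e_N$. Summing over $j$ instead bounds the limiting weighted suboptimality by $C_*e_N/(1-\gamma)$. Let $N\to\infty$. ∎

The first bound applies to the last iterate of the actor and needs no smallness condition on $\varepsilon_U$. The actor in (4) is an unrestricted running average of the critic's predictions. Compressing it into a parametric policy would introduce a further error that we have not analyzed.

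## 6 Conclusion

On-policy softmax categorical TD has an approximation guarantee for arbitrary linear features. The guarantee depends on how well the features fit log-probabilities, it has the optimal dependence on the horizon, and a good fit in cross-entropy cannot replace it. The same bound controls a two-timescale regularized actor. We have proved convergence of the critic's last iterate only below the threshold of Theorem 4.4, which we have not optimized. The best such threshold and the treatment of off-policy data are not determined here.

## A Appendix

### A.1 Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Write $p=G\eta_\omega(x)$, $\eta=\eta_\omega(x)$, $\mu=\eta^\kappa(x)$ and $\ell=\log\mu-\log\eta_{\omega^\circ}(x)$. Up to a constant vector,
$$\Phi(x)(\omega-\omega^\circ)=\log(\eta/\mu)+\ell .$$
The three-point identity reads
$$\langle p-\eta,\log(\eta/\mu)\rangle=\mathrm{KL}(p\|\mu)-\mathrm{KL}(\eta\|\mu)-\mathrm{KL}(p\|\eta). \tag{11}$$
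We have $G\eta^\kappa\le\eta^\kappa/(1-\kappa)$. Joint convexity of relative entropy and the data-processing inequality for $M_t$ therefore give
$$\mathrm{KL}(p\|\mu)\le\mathrm{KL}\big(G\eta_\omega(x)\,\|\,G\eta^\kappa(x)\big)+\log\frac1{1-\kappa}\le PV_\omega(x)+\log\frac1{1-\kappa}. \tag{12}$$
By (1) and Pinsker's inequality,
$$\langle p-\eta,\ell\rangle\le\sqrt{D_\omega(x)/2}\ \operatorname{osc}\ell\le\tfrac12D_\omega(x)+\tfrac14(\operatorname{osc}\ell)^2 .$$
Adding these estimates proves (6).

For (7), write $\eta_\omega-\eta^*=(\eta_\omega-G\eta_\omega)+G(\eta_\omega-\eta^*)$. Bound the first term using (1) and Pinsker's inequality, and the second using Assumption 2.1. ∎

*Proof of Theorem 4.2.* For (a), set $h(\omega)=0$ in (8) and take the infimum over comparators.

For (b), we need two Lipschitz estimates. Moving the logits of a distribution $\eta$ in direction $f$ changes $\eta_i$ at rate $\eta_i(f_i-\langle\eta,f\rangle)$. The $\ell_1$ norm of this rate is at most $\frac12\operatorname{osc}f$. Hence
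$$\|\operatorname{softmax}f'-\operatorname{softmax}f''\|_1\le\tfrac12\operatorname{osc}(f'-f''). \tag{13}$$
Along the same direction, $\mathrm{KL}(\eta\|\mu)$ changes at rate $\operatorname{Cov}_\eta(f,\log\eta-\log\mu)$. For $g\ge0$ we have $|\operatorname{Cov}_\eta(f,g)|\le\langle\eta,g\rangle\operatorname{osc}f$. Apply this to $g=-\log\eta$ and to $g=-\log\mu$. Since $\log K\le\Lambda$, the rate is at most $2\Lambda\operatorname{osc}f$ in absolute value.

One update changes the logits at any $x$ by a vector of oscillation at most $\alpha B^2$. Therefore
$$|V_{\omega_{t+1}}(x)-V_{\omega_t}(x)|\le2\Lambda\alpha B^2,\qquad |w_{\omega_{t+1}}(x)-w_{\omega_t}(x)|\le R\alpha B^2/4. \tag{14}$$
As $0\le V_\omega\le\Lambda$, the temporal differences telescope:
$$\sum_{t<T}\big[V_{\omega_t}(x_{t+1})-V_{\omega_t}(x_t)\big]\le\Lambda+2\Lambda\alpha B^2T .$$
Given the history at time $t$, the conditional mean of $\langle g_t,\omega_t-\omega^\circ\rangle$ is the left side of (6) at $(\omega_t,x_t)$. Take expectations in (9), divide by $\alpha$, and sum:
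$$\frac12\sum_{t<T}E\,D_{\omega_t}(x_t)\le\frac14\sum_{t<T}E\,\varepsilon(x_t)^2+\frac{|\omega_0-\omega^\circ|^2}{2\alpha}+\Lambda+\Big(2\Lambda+\frac12\Big)\alpha B^2T .$$
Since $2\Lambda\ge2\log2>1$, this proves the first bound.

Finally, put $m_t=E\,w_{\omega_t}(x_t)\le R$. By (7) and (14),
$$m_t\le R\,E\sqrt{D_{\omega_t}(x_t)/2}+\gamma m_{t+1}+R\alpha B^2/4 .$$
Sum over $t<T$, rearrange, and apply Jensen's inequality to obtain the second bound. ∎

### A.2 Proof of Theorem 4.3

**(a)** Two states $x=1,2$ alternate deterministically. There is one action, all rewards are zero, $\gamma=3/4$, and the atoms are $0$ and $1$. Thus $\eta^*$ is the point mass at $0$.

Let the logits at state $x$ be $(x\omega,0)$. The predicted value is $p_x=1/(1+e^{x\omega})$, and
$$\mathrm{KL}(\eta^*(x)\|\eta_\omega(x))=-\log(1-p_x)\to0\quad\text{as }\omega\to\infty .$$
At state $x$ with successor $x'$, the update direction is $x(p_x-\frac34p_{x'})$. Hence
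$$h(\omega)=\frac{5p_2-2p_1}8=\frac{(2e^\omega+1)(3-e^\omega)}{8(1+e^\omega)(1+e^{2\omega})},$$
which has the sign of $\log3-\omega$. Lemmas A.1 and A.2 give $\omega_t\to\log3$, where $(p_1,p_2)=(1/4,1/10)$.

The same conclusion holds with one weight per atom, since the difference of the two weights follows this recursion with doubled stepsizes.

**(b)** Let $m=\lceil1/(1-\gamma)\rceil$. Take states $k=0,\dots,2m-1$, one action, and atoms $\{\pm\gamma^k:0\le k<2m\}$, so that $R=2$. State $k\ge1$ moves to $k-1$ with reward zero. State $0$ makes a terminal transition with reward $\pm1$, each with probability $1/2$, and restarts at $2m-1$. The stationary distribution is uniform.

Apply label smoothing with a small $\lambda>0$. Then $\eta^*$ is positive and symmetric. As $\lambda\to0$, $\eta^*(k)$ tends to the uniform distribution on $\pm\gamma^k$.

Put $n_k=\min(k,2m-k)$ and define a one-parameter model by
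$$\eta_\omega(k)_i\propto\eta^*(k)_i\exp\big(\tfrac12y_k\operatorname{sign}z_i\big),\qquad y_k=\omega n_k+\epsilon\,\mathbf 1\{k<m\}.$$
The comparator $(0,0)$ shows that $\bar\varepsilon\le\epsilon$.

Let $\sigma$ be the logistic function. As $\lambda\to0$, locally uniformly in $\omega$, the prediction at $k$ tends to the distribution on $\pm\gamma^k$ with positive mass $\sigma(y_k)$. Therefore
$$2m\,h(\omega)\to\sum_{k=1}^{2m-1}n_k\big(\sigma(y_{k-1})-\sigma(y_k)\big)=\sum_{j=0}^{m-1}\big(\sigma(\omega j+\epsilon)-\sigma(\omega j+\omega)\big).$$
The equality is summation by parts, using $n_0=n_{2m}=0$. The limit has the sign of $\epsilon-\omega$. For small $\lambda$ there is thus a zero of $h$, and it can be chosen to tend to $\epsilon$.

At this zero, the error of the predicted mean at state $k<m$ tends to $\gamma^k\tanh(\epsilon(k+1)/2)$. Here $\gamma^k\ge\gamma^{1/(1-\gamma)}\ge1/4$ and $\epsilon m\le2$. Also $\tanh(y/2)\ge y/3$ on $[0,2]$. The limiting value of $\nu(w_\omega)$ is therefore at least
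$$\frac1{2m}\sum_{k<m}\frac{\epsilon(k+1)}{12}=\frac{\epsilon(m+1)}{48}>\frac{R\epsilon}{96(1-\gamma)} .$$
Since $\|w_\omega\|_\nu\ge\nu(w_\omega)$, any sufficiently small $\lambda$ gives the claim. ∎

### A.3 Proof of Theorem 4.4

For maps $y,f:\mathcal X\to\mathbb R^K$, write
$$\|y\|^2=\sum_x\nu(x)\|y(x)\|_1^2,\qquad |f|_\infty=\max_x\operatorname{osc}f(x),\qquad [y,f]=\sum_x\nu(x)\langle y(x),f(x)\rangle .$$
For positive distribution-valued maps, let $d(\eta,\eta')=|\log\eta-\log\eta'|_\infty$. If $d(\eta,\eta')\le\delta$, then $e^{-\delta}\eta'\le\eta\le e^\delta\eta'$. By (13), also $\|\eta-\eta'\|\le\delta/2$.

For $y$ with zero-sum values,
$$[y,f]\le\tfrac12\|y\|\,|f|_\infty,\qquad \|Gy\|\le\|y\|,\qquad \|y\|\le\Gamma\|(I-G)y\| . \tag{15}$$
The first inequality follows from (1), and the second from stationarity of $\nu$. For the third, $G$ contracts the $L^2(\nu)$ norm of $x\mapsto\|y(x)\|_W$ by the factor $\gamma$, and (1) converts between the two norms.

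**Step 1: dissipation.** Let $G'$ be built from any random column-stochastic matrices on the same chain, and suppose it has a positive fixed point $\mu$. Equations (11) and (12) with $\kappa=0$, stationarity, and Pinsker's inequality give
$$[G'\eta-\eta,\log(\eta/\mu)]\le-\tfrac12\|G'\eta-\eta\|^2. \tag{16}$$
Put $\rho(\omega)=\|G\eta_\omega-\eta_\omega\|$. Taking $G'=G$ and using (15), we get for every $\omega'$
$$\langle h(\omega),\omega-\omega'\rangle\le-\tfrac12\rho(\omega)\big(\rho(\omega)-d(\eta_{\omega'},\eta^*)\big),\qquad \rho(\omega)\ge\frac{\|\eta_\omega-\eta^*\|}\Gamma . \tag{17}$$

**Step 2: from probabilities to logits.** We claim that if $\eta,\eta'$ belong to the model, then
$$d(\eta',\eta^*)\le\tfrac14\ \text{ and }\ \|\eta-\eta'\|\le\tfrac1{2L}\quad\Longrightarrow\quad d(\eta,\eta')\le L\|\eta-\eta'\|. \tag{18}$$
Let $f$ be the difference of their logits, and suppose $a=|f|_\infty>0$. The distributions $\eta_s\propto\eta'e^{sf}$ satisfy $\eta_s\ge e^{-1/4-sa}\eta^*$. Hence
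$$\frac a2\|\eta-\eta'\|\ge[\eta-\eta',f]=\int_0^1\sum_x\nu(x)\operatorname{Var}_{\eta_s(x)}f(x)\,ds\ge e^{-1/4}\,\frac{1-e^{-a}}a\,\frac{a^2}L .$$
As $2e^{-1/4}>3/2$, the number $c=1-e^{-a}$ satisfies $c\le\frac23L\|\eta-\eta'\|\le\frac13$. Thus $a=-\log(1-c)\le\frac32c$, which proves (18).

**Step 3: existence and location of a zero.** Let $\omega^\circ$ attain $\varepsilon_\infty$. By Assumption 4.1, $v\mapsto|\Phi v|_\infty$ is a norm. For large $|\omega-\omega^\circ|$, implication (18) therefore forces $\|\eta_\omega-\eta_{\omega^\circ}\|>1/(2L)$. Then
$$\rho(\omega)\ge\frac{1/(2L)-\varepsilon_\infty/2}\Gamma>\varepsilon_\infty .$$
By (17), $h$ points strictly inward on a large sphere about $\omega^\circ$. Brouwer's theorem gives a zero $\omega^\dagger$. Write $\eta^\dagger=\eta_{\omega^\dagger}$.

Applying (17) at this zero gives $\rho(\omega^\dagger)\le\varepsilon_\infty$. Hence $\|\eta^\dagger-\eta_{\omega^\circ}\|\le\frac32\Gamma\varepsilon_\infty\le1/(2L)$. By (18),
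$$\delta:=d(\eta^\dagger,\eta^*)\le\tfrac32L\Gamma\varepsilon_\infty+\varepsilon_\infty\le2L\Gamma\varepsilon_\infty\le\frac1{16L\Gamma^2}. \tag{19}$$

**Step 4: drift near the zero.** We have $G\eta^\dagger\le e^\delta\eta^*\le e^{2\delta}\eta^\dagger$. Thus there are distributions $b(x)$ such that $\eta^\dagger$ is a fixed point of
$$G'\eta=e^{-2\delta}G\eta+(1-e^{-2\delta})b .$$
This operator has the form required in Step 1. Put $y=\eta_\omega-\eta^\dagger$ and $f=\Phi(\omega-\omega^\dagger)$. Then
$$(G-I)y=(G'\eta_\omega-\eta_\omega)+(1-e^{-2\delta})Gy .$$
By (15) and (19),
$$\|G'\eta_\omega-\eta_\omega\|\ge(\Gamma^{-1}-2\delta)\|y\|\ge\frac{\|y\|}{2\Gamma}.$$
Using $h(\omega^\dagger)=0$ and (16), we obtain
$$\langle h(\omega),\omega-\omega^\dagger\rangle=[(G-I)y,f]\le-\frac{\|y\|^2}{8\Gamma^2}+\delta\|y\|\,|f|_\infty .$$
If $\|y\|\le1/(2L)$, then $|f|_\infty\le L\|y\|$ by (18). By (19), the right side is then at most
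$$-\frac{\|y\|^2}{16\Gamma^2}\le-\frac{|f|_\infty^2}{16L^2\Gamma^2}.$$

**Step 5: drift away from the zero.** If $\|y\|>1/(2L)$, then $\|\eta_\omega-\eta^*\|\ge1/(4L)$. So $\rho(\omega)\ge1/(4L\Gamma)\ge4\delta$. By (17), the drift is at most $-\rho(\omega)^2/4\le-1/(64L^2\Gamma^2)$.

Combining the two cases, for every $\omega$,
$$\langle h(\omega),\omega-\omega^\dagger\rangle\le-\frac{\min\{|\Phi(\omega-\omega^\dagger)|_\infty^2,\ 1/4\}}{16L^2\Gamma^2}.$$
This proves uniqueness. The conditional mean of $g_t$ is bounded and Lipschitz on all of $\mathbb R^d$, so Lemmas A.1 and A.2 give almost sure convergence. ∎

### A.4 Stochastic Approximation Lemmas

The following two lemmas are standard in substance [5, 6, 10]. We include proofs for the forms used above. Both use Assumption 3.2.

**Lemma A.1.** *Let $(\zeta_t,x_t)$ be adapted to a filtration $(\mathcal F_t)$, with $|\zeta_{t+1}-\zeta_t|\le C\alpha_t$. Given $\mathcal F_t$, let $x_{t+1}$ have law $P_{\zeta_t}(x_t,\cdot)$. Suppose $P_\zeta$ is irreducible, with stationary distribution $\nu_\zeta$, and is either constant in $\zeta$ or Lipschitz on a compact set containing the iterates.*

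*Let $Y_t$ be uniformly bounded and $\mathcal F_{t+1}$-measurable, with $E[Y_t|\mathcal F_t]=g(\zeta_t,x_t)$, where $g$ is bounded and Lipschitz in $\zeta$. Put $\bar g(\zeta)=\nu_\zeta(g(\zeta,\cdot))$. Then $\sum_t\alpha_t(Y_t-\bar g(\zeta_t))$ converges almost surely.*

*Proof.* The series $\sum\alpha_t(Y_t-g(\zeta_t,x_t))$ is an $L^2$-bounded martingale. The function
$$\psi_\zeta=(I-P_\zeta+\mathbf 1\nu_\zeta^\top)^{-1}\big(g(\zeta,\cdot)-\bar g(\zeta)\big)$$
is bounded and Lipschitz in $\zeta$, and it solves $\psi_\zeta-P_\zeta\psi_\zeta=g(\zeta,\cdot)-\bar g(\zeta)$. Abbreviating $\zeta_t$ by $t$ in subscripts,
$$g(\zeta_t,x_t)-\bar g(\zeta_t)=[\psi_t(x_{t+1})-P_t\psi_t(x_t)]+[\psi_t(x_t)-\psi_{t+1}(x_{t+1})]+[\psi_{t+1}(x_{t+1})-\psi_t(x_{t+1})].$$
Multiply by $\alpha_t$ and sum. The first bracket gives an $L^2$-bounded martingale. The second gives a convergent series by summation by parts, since $\alpha_t$ decreases to zero. The third gives terms of order $\alpha_t^2$. ∎

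**Lemma A.2.** *Let $\omega_{t+1}=\omega_t+\alpha_tg_t$. Suppose $h$ is bounded and continuous, and $\sum_t\alpha_t(g_t-h(\omega_t))$ converges. Then $\omega_t\to\omega^\dagger$ under either of the following conditions.*

1. *For every $r>0$, $\ \sup_{|\omega-\omega^\dagger|\ge r}\langle h(\omega),\omega-\omega^\dagger\rangle<0$.*
2. *The parameter is scalar, and $h(\omega)$ has the sign of $\omega^\dagger-\omega$.*

*Proof.* Put $\tilde\omega_t=\omega_t+\sum_{k\ge t}\alpha_k(g_k-h(\omega_k))$. Then $\tilde\omega_t-\omega_t\to0$ and $\tilde\omega_{t+1}=\tilde\omega_t+\alpha_th(\omega_t)$. Therefore
$$|\tilde\omega_{t+1}-\omega^\dagger|^2=|\tilde\omega_t-\omega^\dagger|^2+2\alpha_t\big(\langle h(\omega_t),\omega_t-\omega^\dagger\rangle+o(1)\big).$$
Under condition 1, fix $r>0$. For large $t$, the squared distance falls by at least a fixed multiple of $\alpha_t$ whenever the distance is at least $2r$. Steps tend to zero and $\sum\alpha_t=\infty$, so $\limsup|\tilde\omega_t-\omega^\dagger|\le2r$.

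Under condition 2, for large $t$ the sequence $\tilde\omega_t$ moves toward $\omega^\dagger$ whenever it is at distance at least $1$. It is therefore bounded. Condition 1 holds on bounded sets by continuity, and the preceding argument applies. ∎
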